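# DC fitting avoids the curse of dimensionality under Gaussian design, and convex fitting does not

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many affine pieces are needed to fit a function of $p$ variables by a difference of two max-affine functions, in mean square under the standard Gaussian distribution. For each fixed error $\varepsilon$, every 1-Lipschitz function can be fitted with $\exp(O(p^{1-\beta}))$ pieces, where $\beta>0$ depends only on $\varepsilon$. A single max-affine function cannot achieve this, even for convex targets. We construct convex 1-Lipschitz functions for which it needs $\exp(cp)$ pieces at a small constant error, while a difference needs only $\exp(O(p^{2/3}))$. On the Gaussian Sobolev unit ball, $\exp(c\sqrt p)$ pieces are necessary in the worst case for each $\varepsilon<1/2$, and this order is exact for $1/3<\varepsilon<1/2$. The method also gives convex bodies that need $\exp(cp)$ halfspaces at a small constant Gaussian error, which answers a question of De, Nadimpalli and Servedio. All results concern best approximation and do not assert that an algorithm finds it.

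*Keywords:* DC fitting, Piecewise-linear fitting, Max-affine functions, Curse of dimensionality, Gaussian measure

## 1. Introduction

Before a piecewise-linear function is fitted to data, one must choose its form and its number of pieces. Two forms are widely used. Convex fitting [2, 3] works with a maximum of affine functions. DC (Difference of Convex functions) fitting, for which Ho, Le Thi and Pham Dinh [1] designed DCA-based algorithms, works with models

$$\phi(x)=\max_{j=1,\dots,K}\{\langle a_j,x\rangle+b_j\}-\max_{j=1,\dots,M}\{\langle a'_j,x\rangle+b'_j\},\qquad x\in\mathbb R^p. \tag{1}$$

Convex fitting is the case $M=1$. The usual reason for subtracting a second maximum is to reach nonconvex targets. We show that it also changes the dependence on the dimension, even when the target is convex.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$, a usual design in max-affine regression [4], and let $\|\cdot\|_r$ be the norm of $L^r(\gamma)$. Define $\operatorname{size}(\phi)$ as the least value of $\log(KM)$ over all representations (1). For a target $f$, put

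$$L(f,\varepsilon):=\min\{\operatorname{size}(\phi):\ \|f-\phi\|_2^2\le\varepsilon\}. \tag{2}$$

Let $L_{\rm cvx}(f,\varepsilon)$ be the least $\log K$ that achieves the same error with $M=1$. No bound is imposed on the coefficients. Our targets belong to the Sobolev ball

$$\mathcal W_p:=\Big\{f\in H^1(\gamma):\ \int|\nabla f|^2\,d\gamma\le1\Big\},$$

which contains all 1-Lipschitz functions.

For data $(x_i,f(x_i))$ with $x_i$ drawn from $\gamma$, an upper bound on (2) controls the expected optimal training error, whatever the number of points. A lower bound applies to the prediction error of the model returned by any algorithm. As in [5], we speak of the *curse of dimensionality* if, at some fixed error, the required number of pieces grows exponentially with $p$.

Our approach is to write the target approximately as a multiple of the log-density, relative to $\gamma$, of a Gaussian mixture whose centers have squared norm $o(p)$. Such a function is a difference of two log-Laplace transforms, and random sampling replaces each of them by a maximum of $\exp(o(p))$ affine functions.

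**Contributions:** We prove the following statements. The lower bounds hold for all sufficiently large $p$.

- DC fitting avoids the curse: $L(f,\varepsilon)\le C_\varepsilon\, p^{1-\beta}$ for all $f\in\mathcal W_p$, with an explicit but small $\beta=\beta(\varepsilon)>0$ (Theorem 1).
- Convex fitting suffers from it. There are convex 1-Lipschitz functions $f_p$ and a constant $\varepsilon_0>0$ such that $L_{\rm cvx}(f_p,\varepsilon_0)\ge cp$, while $L(f_p,\varepsilon)=O(p^{2/3})$ for every fixed $\varepsilon$ (Theorem 2).
- For each $\varepsilon<1/2$, the worst case of $L(f,\varepsilon)$ over $\mathcal W_p$ is at least $c_\varepsilon\sqrt p$. It has exactly this order if $1/3<\varepsilon<1/2$ (Theorem 3).
- Some convex bodies need $\exp(cp)$ halfspaces at a small constant Gaussian error (Theorem 4). The best earlier lower bound that we know is $\exp(c\sqrt p)$ [6].

Section 2 collects the tools, and Section 3 proves the subexponential bound. Section 4 compares DC fitting with convex fitting. Section 5 draws conclusions, and Appendix A treats convex bodies.

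## 2. Approximation methods based on random affine functions

Differences of log-sum-exp functions were proposed as universal approximators in [7]. The passage from a log-sum-exp to a randomly perturbed maximum is the classical Gumbel-max identity (see, e.g., [8]). Random polyhedra were used by Nazarov [9], and De, Nadimpalli and Servedio [6] adapted them, in analogy with [10], to approximate the Euclidean ball with $\exp(O(\sqrt p))$ halfspaces. Lemma 2 below is a version of this idea for functions and for an arbitrary law of the pieces.

### 2.1. Operations on models

The symbol $|\cdot|$ denotes the Euclidean norm of a vector, a matrix or a tensor. We use the distance

$$d(F,G):=\min\{\delta\ge0:\ \gamma(|F-G|>\delta)\le\delta\}.$$

It is at most 1, it is subadditive under sums, and $d(aF,aG)\le\max(1,|a|)\,d(F,G)$. We write $[t]_A:=\max(-A,\min(t,A))$.

**Lemma 1.** *Let $\phi,\phi'$ be models of the form* (1).

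*i) Every linear combination of $\phi$ and $\phi'$ has size at most $\operatorname{size}(\phi)+\operatorname{size}(\phi')$.*

*ii) If $\psi:\mathbb R\to\mathbb R$ is a maximum of $n$ affine functions, then $\operatorname{size}(\psi\circ\phi)\le2\operatorname{size}(\phi)+\log n$.*

*iii) We have $\operatorname{size}([\phi]_A)\le2\operatorname{size}(\phi)+\log4$. If $d(F,\phi)\le\delta\le1$ and $A=\delta^{-1/4}$, then*

$$\|F-[\phi]_A\|_2\le(\|F\|_4^2+3)\,\delta^{1/4}.$$

*Proof.* i) The numbers of pieces multiply when max-affine functions are added.

ii) Write $\phi=g-h$ and $\psi(t)=\max_j(\alpha_jt+b_j)$. For $a\ge\max_j|\alpha_j|$,

$$\psi\circ\phi=\max_j\{(a+\alpha_j)g+(a-\alpha_j)h+b_j\}-a(g+h).$$

The two components have at most $nKM$ and $KM$ pieces.

iii) We have $[g-h]_A=\max(g,h-A)-\max(g-A,h)$, and each component has at most $K+M\le2KM$ pieces. Moreover,

$$\|F-[\phi]_A\|_2\le\|F\|_4^2/A+\|[F]_A-[\phi]_A\|_2 . \tag{3}$$

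The last term is at most $\delta+2A\sqrt\delta$. □

### 2.2. Max-affine approximation of a log-Laplace transform

For a random affine function $\ell(x)=\langle\theta,x\rangle+b$, let

$$\Lambda(x):=\log\mathbb E\,e^{\ell(x)},\qquad \Gamma(x):=\frac{\mathbb E\,e^{2\ell(x)}}{(\mathbb E\,e^{\ell(x)})^2}.$$

**Lemma 2.** *Let $0<\delta<1$.*

*i) Suppose that $\Lambda$ is finite and $\Gamma\le e^\lambda$ on a Borel set $\Omega$. Let $J\ge1$ be an integer and $N=\lceil16e^{J\lambda}/\delta\rceil$. Then some max-affine function $g$ with $N$ pieces satisfies*

$$\gamma\{x\in\Omega:\ |g(x)-\Lambda(x)|>J^{-1}\log(16/\delta)\}\le\delta .$$

*If $\mathbb P(|\theta|>R)\le1/(2JN)$, then $g$ can be taken $R$-Lipschitz.*

*ii) If $\mathbb E\exp(4|\theta|^2+2|b|)\le e^\lambda$, then $\Lambda$ is finite everywhere, and $\Gamma\le e^{2\lambda}/\delta$ outside a set of measure at most $\delta$.*

*Proof.* i) Let each of $\ell_1,\dots,\ell_N$ be a sum of $J$ copies of $\ell$. Let $G_1,\dots,G_N$ have the Gumbel distribution function $\exp(-e^{-t})$. Take all these variables independent, and set

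$$g=\frac1J\Big(\max_i\{\ell_i+G_i\}-\log N\Big),\qquad S=\frac1N\sum_ie^{\ell_i}.$$

Fix $x\in\Omega$. Conditionally on the $\ell_i$, we have $\mathbb P(Jg(x)\le t)=\exp(-S(x)e^{-t})$. Hence $Jg(x)-\log S(x)$ is a Gumbel variable. Its absolute value exceeds $\log(8/\delta)$ with probability at most $\delta/4$.

The variable $S(x)e^{-J\Lambda(x)}$ has mean 1 and variance at most $\Gamma(x)^J/N\le\delta/16$. By Chebyshev's inequality, $|\log S(x)-J\Lambda(x)|>\log2$ with probability at most $\delta/4$.

The expected measure of the exceptional set is therefore at most $\delta/2$, which proves the first claim. Under the additional assumption, all $JN$ copies of $\ell$ are $R$-Lipschitz with probability at least $1/2$. Conditionally on this event, $g$ is $R$-Lipschitz and the expected measure is at most $\delta$.

ii) Finiteness follows from $\langle\theta,x\rangle\le|\theta|^2+|x|^2$. Jensen's inequality gives $\Gamma(x)\le\mathbb Ee^{2\ell(x)}\,\mathbb Ee^{-2\ell(x)}$. With an independent copy $(\theta',b')$, we get

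$$\int\Gamma\,d\gamma\le\mathbb E\exp\big(2|\theta-\theta'|^2+2(b-b')\big)\le e^{2\lambda}.$$

Markov's inequality completes the proof. □

### 2.3. Hermite polynomials

For a tensor $T$ of order $k$ on $\mathbb R^p$, define

$$H(T)(x):=\sum_{i_1,\dots,i_k}T_{i_1\dots i_k}\,\partial_{t_{i_1}}\cdots\partial_{t_{i_k}}e^{\langle t,x\rangle-|t|^2/2}\Big|_{t=0}.$$

This polynomial depends only on the symmetrization $\operatorname{Sym}T$. We use four standard facts (see [11, 12]).

**(H1)** Every $f\in L^2(\gamma)$ is an orthogonal sum of components $\pi_jf=H(T^{(j)})$, with $T^{(j)}$ symmetric of order $j$ and $\|\pi_jf\|_2^2=j!\,|T^{(j)}|^2$. For $f\in H^1(\gamma)$, we have $\int|\nabla f|^2d\gamma=\sum_jj\|\pi_jf\|_2^2$.

**(H2)** For symmetric $A,B$ of orders $i,j$, with $\otimes_r$ denoting contraction of $r$ indices,

$$H(A)H(B)=\sum_{r=0}^{\min(i,j)}r!\binom ir\binom jrH(A\otimes_rB).$$

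**(H3)** If $u,y$ are jointly Gaussian with laws $\gamma$ and cross-covariance $\rho I$, then $\mathbb E[H(T)(u)\mid y]=\rho^kH(T)(y)$.

**(H4)** A scalar or vector-valued polynomial $F$ of degree at most $j$ in Gaussian variables satisfies $\|F\|_4\le3^{j/2}\|F\|_2$ and $\mathbb P(|F|>t\|F\|_2)\le C_j\exp(-c_jt^{2/j})$. The constants do not depend on any dimension.

## 3. Subexponential DC fitting of Lipschitz functions

Earlier results on the number of pieces fall into two groups. The first concerns uniform approximation on a bounded set. Convex Lipschitz functions are approximated by max-affine functions at the rate $K^{-2/p}$ [13, 14], and the same rate follows for differences of such functions, whose regression theory is developed in [15]. At a fixed error these bounds are at least exponential in $p$. Kanj and Lee [16] obtain guarantees for (1) in high dimension, but for targets that already have this form.

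The second group concerns the Gaussian measure. Subexponential polyhedral approximations are given in [6] for particular sets, namely $\ell_r$ balls with $1\le r\le2$. Support functions are sparsified in [17, 18], with a size governed by the ratio of the Gaussian width to the error. Gorodzha, Hoehner and Kur [19] show that $\exp(C_\varepsilon p)$ halfspaces suffice for every convex set. We know of no earlier subexponential bound for (1) that covers all Lipschitz functions, or even all convex ones.

By (H1), it is enough to fit polynomials of bounded degree $k$. In this section, $C$ and $c$ denote positive constants depending only on $k$.

### 3.1. Fitting a regular polynomial

Call a symmetric tensor $T$ of order $k$ *$s$-regular* if

$$|\langle T,A\otimes B\rangle|\le s|A||B|$$

for all tensors $A,B$ of orders $r$ and $k-r$, where $1\le r\le k-1$. This says that every flattening of $T$ into a matrix has operator norm at most $s$. In particular, $|T\otimes_rT|\le s|T|$ for these $r$. The notion is the eigenregularity of De and Servedio [20]. The next proof also uses the standard second-moment computation for Gaussian mixtures [21].

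**Lemma 3.** *Let $k\ge2$, and let $\rho>0$ be sufficiently small in terms of $k$, with $\rho^{2k+2}p\ge1$. If $T$ has order $k$, is $\rho^{2k^2}$-regular and satisfies $|T|\le1$, then there is a model $\phi$ with*

$$\operatorname{size}(\phi)\le C\rho^{1/2}p,\qquad d(H(T),\phi)\le C\rho^{1/4}.$$

*Proof.* Put $n=k-1$, $s=\rho^{2k^2}$ and $a=\rho^{1-n}$. Let $T_i$ be the slice of $T$ with first index $i$. Define two vector fields on $\mathbb R^p$ by

$$w_i=H(T_i),\qquad v=a\,w\,\mathbb 1_{\{|w|\le\rho^{-1/4}\}}.$$

Then $\|w\|_2^2\le n!$ and $|v|^2\le\rho^{-2n}$.

*Step 1: an overlap estimate.* Let $u,u'$ be jointly Gaussian with laws $\gamma$ and cross-covariance $\rho^2I$. Set $X=\langle w(u),w(u')\rangle$. By (H3),

$$\mathbb E[X\mid u]=\rho^{2n}|w(u)|^2,\qquad 
\mathbb EX^2=\sum_{r=0}^n\rho^{4(n-r)}\sum_{i,j}\|\pi_{2n-2r}(w_iw_j)\|_2^2 .$$

The term $r=0$ is at most $\rho^{4n}\mathbb E|w|^4=\mathbb E\big(\mathbb E[X\mid u]\big)^2$. By (H2), each term with $r\ge1$ is at most

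$$C\sum_{i,j}|T_i\otimes_rT_j|^2=C|T\otimes_rT|^2\le Cs^2 .$$

Consequently, $X':=a^2(X-\mathbb E[X\mid u])$ satisfies $\|X'\|_2\le Ca^2s\le C\rho^{2n(n+1)}$. Its degree is at most $2n$, so (H4) gives

$$\mathbb P(|X'|>1)\le C\exp(-c\rho^{-2n-2}).$$

Now let $\xi=\langle v(u),v(u')\rangle$. The truncation in $v$ yields both $|\xi|\le\rho^{3/2}+|X'|$ and $|\xi|\le\rho^{-2n}$. We have $e^\xi-1-\xi\le2\xi^2$ when $|\xi|\le2$, and $e^\xi-1-\xi\le e^{|\xi|}$ always. Hence

$$\mathbb E[e^\xi-1-\xi]\le4\rho^3+4\|X'\|_2^2+C\exp(\rho^{-2n}-c\rho^{-2n-2})\le C\rho^3. \tag{4}$$

*Step 2: a mixture whose density contains $H(T)$.* Let $u,\zeta_1,\zeta_2$ be independent with law $\gamma$, and put

$$Y=\rho u+\sqrt{1-\rho^2}\,\zeta_1,\qquad Z=v(u)+\zeta_2 .$$

Since $Y$ has law $\gamma$, the density of $(Y,Z)$ relative to $\gamma\otimes\gamma$ is

$$D_0(y,z)=\mathbb E\big[e^{\langle v(u),z\rangle-|v(u)|^2/2}\ \big|\ Y=y\big].$$

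Write $\bar v(y)=\mathbb E[v(u)\mid Y=y]$. Two copies of $u$ that are conditionally independent given $Y$ have cross-covariance $\rho^2I$. Expanding the square and integrating first in $z$, we find

$$\|D_0-1-\langle\bar v(y),z\rangle\|_{L^2(\gamma\otimes\gamma)}^2=\mathbb E[e^\xi-1-\xi].$$

Without the truncation, $\bar v$ would equal $a\rho^nw=\rho w$ by (H3). The Cauchy–Schwarz inequality and (H4) therefore give

$$\|\bar v-\rho w\|_2\le Ca\exp(-c\rho^{-1/(2n)})\le C\rho^{3/2}.$$

Together with (4), this proves

$$\|D_0-1-\rho\langle w(y),z\rangle\|_{L^2(\gamma\otimes\gamma)}\le C\rho^{3/2}.$$

We now take the conditional expectation, under $\gamma\otimes\gamma$, given $x=(y+z)/\sqrt2$. It maps $D_0$ to the density $D$ of $(Y+Z)/\sqrt2$ relative to $\gamma$. It maps $\langle w(y),z\rangle$ to $2^{-k/2}H(T)(x)$, as one sees by differentiating the identity

$$\mathbb E\big[e^{\langle t,y\rangle+\langle t',z\rangle-|t|^2/2-|t'|^2/2}\ \big|\ x\big]=e^{\langle t+t',x\rangle/\sqrt2-|t+t'|^2/4}$$

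$n$ times in $t$ and once in $t'$ at zero. Thus

$$\|D-1-2^{-k/2}\rho H(T)\|_2\le C\rho^{3/2}.$$

By Chebyshev's inequality, outside a set of measure $C\rho^{1/2}$ we have $|D-1-2^{-k/2}\rho H(T)|\le\rho^{5/4}$ and $|H(T)|\le\rho^{-1/4}$. At such points $|D-1|\le2\rho^{3/4}\le1/2$, so $|\log D-(D-1)|\le4\rho^{3/2}$ and

$$|\log D-2^{-k/2}\rho H(T)|\le C\rho^{5/4}. \tag{5}$$

*Step 3: sampling.* Put $\kappa=1-\rho^2/2$ and $m=(\rho u+v(u))/\sqrt2$. Given $u$, the vector $(Y+Z)/\sqrt2$ has law $N(m,\kappa I)$. Hence

$$\log D(x)=\log\mathbb E\exp\Big(\frac{\langle m,x\rangle-|m|^2/2}{\kappa}\Big)-\frac\tau2|x|^2-\frac p2\log\kappa,\qquad \tau=\frac1\kappa-1\le\rho^2 .$$

The first term has the form $\Lambda$ of Section 2.2. So does $\tau|x|^2/2$, with $\ell(x)=\sqrt\tau\langle u,x\rangle$. We have $|m|^2\le\rho^2|u|^2+\rho^{-2n}$ and $\log(1/\rho)\le\rho^{-2n}\le\rho^2p$. For small $\rho$, Lemma 2 ii) thus applies to both terms with $\lambda=C\rho^2p$ and $\delta=\rho$.

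Apply Lemma 2 i) with $J=\lceil\rho^{-3/2}\rceil$. We obtain a model of size at most $C\rho^{1/2}p$ that differs from $\log D$ by at most $2\rho^{3/2}\log(16/\rho)\le C\rho^{5/4}$ outside a set of measure $4\rho$. Dividing this model by $2^{-k/2}\rho$ and using (5) proves the lemma. □

### 3.2. Fitting a general polynomial

A general tensor is made regular by removing products, as in the regularity lemmas of [20, 22].

**Regularization scheme**

**Initialization:** Take $s>0$ and a symmetric tensor $T$ with $|T|\le1$.

**while** $T$ is not $s$-regular **do**

1. Choose unit tensors $A,B$ of positive orders with $\langle T,A\otimes B\rangle>s$.
2. Replace $T$ by $T-s\operatorname{Sym}(A\otimes B)$.

Each pass lowers $|T|^2$ by at least $2s^2-s^2=s^2$, so the scheme stops after at most $s^{-2}$ passes.

Define $\beta_1=1/2$ and $\beta_k=\beta_{k-1}/(32k^2)$, that is,

$$\beta_k=16\cdot32^{-k}(k!)^{-2}.$$

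**Proposition 1.** *For every polynomial $F$ on $\mathbb R^p$ of degree at most $k$ with $\|F\|_2\le1$, there is a model $\phi$ with*

$$\operatorname{size}(\phi)\le Cp^{1-\beta_k},\qquad d(F,\phi)\le Cp^{-\beta_k}.$$

*Proof.* We use induction on $k$. For $k=1$, take $\phi=F$. Let $k\ge2$ and $\beta=\beta_{k-1}$. Since $d\le1$, we may assume that $p$ is large in terms of $k$.

Run the scheme with $s=p^{-\beta/4}$ on the tensor of $\pi_kF$. By (H2) and (H4), $H(A\otimes B)$ differs from $H(A)H(B)$ by a polynomial of lower degree and of norm at most $C$. Therefore

$$F=H(T)+s\sum_{i=1}^{\nu}U_iV_i+W,\qquad \nu\le p^{\beta/2}.$$

Here $T$ is $s$-regular with $|T|\le1$. The polynomials $U_i,V_i,W$ have degree at most $k-1$, with $\|U_i\|_2,\|V_i\|_2\le C$ and $\|W\|_2\le Cp^{\beta/4}$. We fit the three parts separately.

*The regular part.* Lemma 3 applies with $\rho=p^{-\beta/(8k^2)}$. It gives size at most $Cp^{1-2\beta_k}$ and distance at most $Cp^{-\beta_k}$.

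*The remainder.* Rescale $W$ and apply the induction hypothesis. This gives size at most $Cp^{1-\beta}$ and distance at most $Cp^{-3\beta/4}$.

*The products.* We use $4U_iV_i=(U_i+V_i)^2-(U_i-V_i)^2$. Let $U$ be one of the $2\nu$ polynomials $U_i\pm V_i$. By induction and (H4), there is a model $\phi_U$ of size at most $Cp^{1-\beta}$ such that

$$|U-\phi_U|\le Cp^{-\beta}\quad\text{and}\quad|U|\le p^{\beta/4}$$

outside a set of measure $Cp^{-\beta}$. Let $\psi$ be the maximum of the tangents to $t^2$ at the points $j/p$, for integers $|j|\le p^2$. Then $|\psi(t)-t^2|\le p^{-2}$ on $[-p,p]$. Outside the same set, we thus have

$$|\psi\circ\phi_U-U^2|\le Cp^{-3\beta/4}.$$

Add the models $\psi\circ\phi_U$ with the weights $\pm s/4$. The error is at most $Cs\nu p^{-3\beta/4}\le Cp^{-\beta/2}$ outside a set of measure $C\nu p^{-\beta}\le Cp^{-\beta/2}$. By Lemma 1, the size is at most $C\nu(p^{1-\beta}+\log p)\le Cp^{1-\beta/2}$.

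The sum of the three models has the required properties. □

### 3.3. The main upper bound

**Theorem 1.** *Subexponential size of DC fitting*

*Let $0<\varepsilon<1$ and $k=\lfloor1/\varepsilon\rfloor$. There is a constant $C_\varepsilon$ such that, for every $p$ and every $f\in\mathcal W_p$,*

$$L(f,\varepsilon)\le C_\varepsilon\,p^{1-\beta_k}.$$

*Proof.* Adding a constant does not change the size, so we assume that $f$ has mean zero. Put $F=\pi_1f+\dots+\pi_kf$. By (H1), $\|F\|_2\le1$ and $\|f-F\|_2^2\le1/(k+1)<\varepsilon$. It remains to approximate $F$ in $L^2(\gamma)$ within $\eta=\sqrt\varepsilon-(k+1)^{-1/2}>0$.

Proposition 1, Lemma 1 iii) and (H4) give a model of size at most $Cp^{1-\beta_k}$ within $Cp^{-\beta_k/4}$ of $F$. This suffices when $p\ge p_\varepsilon$.

For each of the finitely many smaller $p$, the possible $F$ lie in a compact subset of $L^2(\gamma)$. Every continuous piecewise-linear function has the form (1), so the models are dense in $L^2(\gamma)$. Finitely many of them form an $\eta$-net of that compact set, and we enlarge $C_\varepsilon$ accordingly. □

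## 4. Comparison with convex fitting

We now exhibit convex targets on which the two forms of fitting behave differently. From here on, $C$ and $c$ are absolute positive constants and $p$ is sufficiently large.

### 4.1. A convex test function

Let $n=\lfloor p/3\rfloor$, and let $x^1,x^2,x^3\in\mathbb R^n$ be three disjoint blocks of coordinates of $x$. There are an absolute constant $C_0\ge2$ and a trilinear form $S$ on $\mathbb R^n$ with

$$|S|=1,\qquad|S(u,v,w)|\le\frac{C_0}p|u||v||w|. \tag{6}$$

This is the Kahane–Salem–Zygmund construction [23]. Take independent random entries $\pm n^{-3/2}$. For fixed unit vectors, Hoeffding's inequality gives $\mathbb P(|S(u,v,w)|>t/n)\le2e^{-nt^2/2}$. The unit sphere has a $1/6$-net with at most $13^n$ points, and the supremum over unit vectors is at most twice the maximum over triples from the net. A union bound with a large constant $t$ yields (6).

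Define

$$P(x)=S(x^1,x^2,x^3),\qquad Q(x)=\frac{|x|^2-p}{2\sqrt p},\qquad q=\frac13Q+c_0P,\qquad c_0=\frac1{36C_0}.$$

Each monomial of $P$ contains three distinct variables. Hence $P(x)=T(x,x,x)=H(T)(x)$ for a symmetric tensor $T$ that obeys the inequality in (6). We have $\|P\|_2=1$, $\|Q\|_2^2=1/2$ and $\int PQ\,d\gamma=0$.

On the ball $\Omega=\{|x|\le2\sqrt p\}$,

$$\nabla^2q\succeq\Big(\frac1{3\sqrt p}-\frac{6c_0C_0|x|}p\Big)I\succeq0,\qquad|\nabla q|\le\frac{|x|}{3\sqrt p}+\frac{3c_0C_0|x|^2}p\le1 .$$

Consequently,

$$f_p(x):=\sup_{z\in\Omega}\{q(z)+\langle\nabla q(z),x-z\rangle\}$$

is convex and 1-Lipschitz on $\mathbb R^p$, and it equals $q$ on $\Omega$. The $L^4$ norms of $f_p$ and $q$ grow at most polynomially in $p$, and $\gamma(\Omega^c)\le e^{-p/2}$. Thus $\|f_p-q\|_2\to0$.

Set $\varepsilon_0=c_0^2/16$. For large $p$, every $\phi$ with $\|f_p-\phi\|_2^2\le\varepsilon_0$ satisfies

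$$\|q-\phi\|_2\le c_0/2,\qquad\|\phi\|_2\le1,\qquad\int\phi P\,d\gamma\ge c_0/2 . \tag{7}$$

### 4.2. Two inequalities for piecewise-linear functions

Let $\omega$ be the density of $\gamma$. The gradient of a continuous piecewise-linear function $\phi$ jumps across each facet in the normal direction. Its distributional Hessian is therefore $\mathbf n\mathbf n^{\top}\mu$, where $\mu=\Delta\phi$ is a signed measure on the facets and $\mathbf n$ is their unit normal. We write $\mu_-$ for the negative part of $\mu$.

**Lemma 4.** *Suppose that the kinks of $\phi$ lie in $N\ge2$ hyperplanes. Let $V\ge\sqrt{2p}\,\|\phi\|_2$ satisfy*

$$\int\omega\,d\mu_-\le V,\qquad\int\omega(x-m)\,d\mu_-(x)\le NV\quad\text{for all }m\in\mathbb R^p .$$

*Then $|\int\phi P\,d\gamma|\le CV\sqrt{\log N}/p$. In particular, every max-affine function $g$ with $K$ pieces satisfies*

$$\Big|\int gP\,d\gamma\Big|\le C\sqrt{\frac{\log(2K)}p}\ \|g\|_2 . \tag{8}$$

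*Proof.* We have $P\omega=\sum_{i,j,l}T_{ijl}\,\partial_i\partial_j(x_l\omega)$. Two integrations by parts give

$$\int\phi P\,d\gamma=\int T(\mathbf n,\mathbf n,x)\,\omega\,d\mu .$$

On the $j$-th hyperplane, $T(\mathbf n,\mathbf n,x)=(C_0/p)\langle w_j,x\rangle$ for some vector with $|w_j|\le1$. Hence

$$\Big|\int\phi P\,d\gamma\Big|\le\frac{C_0}p\int\max_{j\le N}|\langle w_j,x\rangle|\ \omega\,d|\mu| . \tag{9}$$

For any $m\in\mathbb R^p$, integration by parts and the Cauchy–Schwarz inequality yield

$$\begin{aligned}\int\omega(x-m)\,d\mu&=\int\phi\,(|x-m|^2-p)\,e^{\langle m,x\rangle-|m|^2/2}\,d\gamma\\
&\le\|\phi\|_2\,e^{|m|^2/2}\big(2p+4|m|^2+|m|^4\big)^{1/2}\le Ve^{|m|^2}.\end{aligned}$$

Since $|\mu|=\mu+2\mu_-$, it follows that

$$\int\omega\,d|\mu|\le3V,\qquad\int e^{\langle m,x\rangle}\omega\,d|\mu|\le3NVe^{3|m|^2/2}.$$

Take $\lambda=\sqrt{\log N}$. For all real $t$, we have $|t|\le4\lambda+\lambda^{-1}N^{-4}(e^{\lambda t}+e^{-\lambda t})$. The integral in (9) is thus at most

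$$12\lambda V+\lambda^{-1}N^{-4}\cdot2N\cdot3NV\cdot N^{3/2}\le C\lambda V .$$

For a max-affine function $\mu_-=0$, and (8) follows with $N=(2K)^2$. □

The second inequality only uses the convexity of the cells. It is a version for partitions of the convex-influence bound in [6].

**Lemma 5.** *Let $\mathbb R^p$ be partitioned, up to a null set, into at most $N$ convex cells $E$ of positive measure. Let $m_E$ and $\Sigma_E$ be the mean and covariance of $\gamma$ conditioned on $E$. Then $\Sigma_E\preceq I$ and*

$$\sum_E\gamma(E)\operatorname{tr}(I-\Sigma_E)=\sum_E\gamma(E)|m_E|^2\le2\log N .$$

*Proof.* The bound $\Sigma_E\preceq I$ is the Brascamp–Lieb variance inequality [24]. The equality is the law of total variance. By Jensen's inequality,

$$e^{|m_E|^2}\le\gamma(E)^{-1}\int e^{\langle m_E,x\rangle}d\gamma=\gamma(E)^{-1}e^{|m_E|^2/2}.$$

Hence $|m_E|^2\le2\log(1/\gamma(E))$, and the entropy of the partition is at most $\log N$. □

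### 4.3. Convex fitting versus DC fitting

**Theorem 2.** *Separation on convex targets*

*The convex 1-Lipschitz functions $f_p$ have the following properties for all sufficiently large $p$.*

*i) $L_{\rm cvx}(f_p,\varepsilon_0)\ge cp$.*

*ii) For every $\varepsilon>0$ and all $p\ge p_\varepsilon$, there is a $Cp^{1/3}$-Lipschitz model $\phi$ with $\|f_p-\phi\|_2^2\le\varepsilon$ and $\operatorname{size}(\phi)\le C_\varepsilon\, p^{2/3}$.*

*iii) Every $R$-Lipschitz model $\phi$ with $\|f_p-\phi\|_2^2\le\varepsilon_0$ has $\operatorname{size}(\phi)\ge cp/R$. In particular, for $\varepsilon\le\varepsilon_0$, the order $p^{2/3}$ in ii) is optimal among $Cp^{1/3}$-Lipschitz models.*

*Proof.* i) Combine (7) and (8).

ii) Let $u,v$ be independent standard Gaussian vectors in $\mathbb R^n$, and put $\sigma=p^{-1/6}$. Consider

$$\ell_\pm(x)=\sigma\langle u,x^1\rangle+\sigma\langle v,x^2\rangle\pm\sigma^{-2}S(u,v,x^3).$$

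Write $X=(x^1,x^2)$ and

$$B=\sigma^{-2}\begin{pmatrix}0&S(\cdot,\cdot,x^3)\\S(\cdot,\cdot,x^3)^\top&0\end{pmatrix}.$$

If $|x^3|\le2\sqrt p$, then (6) gives $\|B\|_{\rm op}\le2C_0p^{-1/6}$. For $t\in\{1,2\}$, Gaussian integration then yields

$$\mathbb Ee^{t\ell_\pm(x)}=\det(I\mp tB)^{-1/2}\exp\Big(\frac{t^2\sigma^2}2X^\top(I\mp tB)^{-1}X\Big). \tag{10}$$

The spectrum of $B$ is symmetric about zero, so both determinants equal $\det(I-t^2B^2)^{1/2}$. They cancel in the difference of the two log-Laplace transforms:

$$\Lambda_+-\Lambda_-=\sigma^2X^\top B(I-B^2)^{-1}X=2P+\sigma^2X^\top B^3(I-B^2)^{-1}X .$$

The matrix in the last term has trace zero. Given $x^3$, that term has mean zero and variance at most $C\sigma^4p\|B\|_{\rm op}^6\le Cp^{-2/3}$. Hence $(\Lambda_+-\Lambda_-)/2-P$ tends to zero in measure on $\Omega$.

Jensen's inequality gives $\Lambda_\pm\ge0$. By (10), on $\Omega$ we have

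$$\log\Gamma_\pm\le\log\mathbb Ee^{2\ell_\pm}\le C|B|^2+C\sigma^2|X|^2\le Cp^{2/3}.$$

With probability at least $1-2e^{-p/2}$ we have $|u|,|v|\le2\sqrt p$. On this event, the slope of $\ell_\pm$ has norm at most $Cp^{1/3}$ by (6).

Similarly, $Q+\sqrt p/2$ is the log-Laplace transform of $\langle\theta,x\rangle$ with $\theta\sim N(0,p^{-1/2}I)$. Here $\log\Gamma=|x|^2/\sqrt p\le4\sqrt p$ on $\Omega$, and $\mathbb P(|\theta|>2p^{1/4})\le e^{-p/2}$.

Fix a small $\delta>0$. Apply Lemma 2 i) to these three transforms with $J=\lceil\delta^{-1}\log(16/\delta)\rceil$. Its slope condition holds for large $p$, because $\log(JN)=O(p^{2/3})$. A linear combination of the three approximations is a $Cp^{1/3}$-Lipschitz model $\phi$ with $\operatorname{size}(\phi)\le C_\delta\, p^{2/3}$ and $d(q,\phi)\le C\delta$. Truncation does not increase the Lipschitz constant. Lemma 1 iii) and $\|f_p-q\|_2\to0$ now give the claim.

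iii) The model is affine on each of at most $KM$ convex cells $E$, with slopes $|\theta_E|\le R$. The matrices $A_E=T(\theta_E,\cdot,\cdot)$ have operator norm at most $C_0R/p$. One integration by parts and Lemma 5 give

$$\begin{aligned}\int\phi P\,d\gamma&=\sum_E\int_E\langle A_E,xx^\top-I\rangle\,d\gamma\\
&=\sum_E\gamma(E)\,\big\langle A_E,\ m_Em_E^\top-(I-\Sigma_E)\big\rangle\le\frac{4C_0R\log(KM)}p .\end{aligned}$$

It remains to use (7). □

Inequality (8) also explains why the subtraction helps. If $\phi=g-h$ satisfies (7) with $\log(KM)=o(p)$, then $\|g\|_2+\|h\|_2$ must tend to infinity. A subexponential fit of $f_p$ therefore requires two large convex components that nearly cancel.

### 4.4. A lower bound without slope restrictions

**Theorem 3.** *The square-root barrier*

*Let $0<\varepsilon<1/2$, and let $p$ be sufficiently large in terms of $\varepsilon$.*

*i) Let $\phi$ be affine on each cell of a partition of $\mathbb R^p$ into $N$ convex sets, and not necessarily continuous. If $\|Q-\phi\|_2^2\le\varepsilon$, then $\log N\ge c_\varepsilon\sqrt p$. If $\|f_p-\phi\|_2^2\le\varepsilon_0$, then $\log N\ge c\sqrt p$.*

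*ii) We have $\sup_{f\in\mathcal W_p}L(f,\varepsilon)\ge c_\varepsilon\sqrt p$. If $\varepsilon>1/3$, this supremum is also at most $C_\varepsilon\sqrt p$.*

*Proof.* i) For $t\in\mathbb R$, split every cell according to whether $\phi>t$. This produces at most $2N$ convex cells $E$. Since $\Sigma_E\preceq I$, the mean of $Q$ on $E$ is at most $|m_E|^2/(2\sqrt p)$. Lemma 5 then gives

$$\int_{\{\phi>t\}}Q\,d\gamma\le\frac{\log(2N)}{\sqrt p}.$$

We have $[\phi]_A=-A+\int_{-A}^A\mathbb 1_{\{\phi>t\}}\,dt$ and $\int Q\,d\gamma=0$. Using (3), we obtain for every $F\in L^4(\gamma)$

$$\int FQ\,d\gamma\le\frac1{\sqrt2}\Big(\|F-\phi\|_2+\frac{\|F\|_4^2}A\Big)+\frac{2A\log(2N)}{\sqrt p}.$$

For $F=Q$, the left side is $1/2>\sqrt{\varepsilon/2}$. For $F=q$, it is $1/6$, while $\|q-\phi\|_2\le c_0/2$ by (7). In both cases $\|F\|_4\le C$, and a sufficiently large constant $A$ gives the claim.

ii) The lower bound follows from i), because $Q\in\mathcal W_p$. For the upper bound, (H1) shows that each $f\in\mathcal W_p$ is within $3^{-1/2}$ in $L^2(\gamma)$ of a polynomial $F$ of degree two and variance at most 1. We may assume that $F$ has mean zero.

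Up to an affine function, $F=x^\top A_+x-x^\top A_-x$, where $A_\pm\succeq0$ and $\operatorname{tr}A_\pm\le\sqrt p\,|A_\pm|\le\sqrt p$. The form $x^\top A_\pm x$ is the log-Laplace transform associated with $\theta\sim N(0,2A_\pm)$. For it, $\log\Gamma=2x^\top A_\pm x\le2\sqrt p/\delta$ outside a set of measure $\delta$. Lemma 2 i) with $J=\lceil\delta^{-1}\log(16/\delta)\rceil$ gives a model $\phi$ of size at most $C_\delta\sqrt p$ with $d(F,\phi)\le4\delta$. We conclude by Lemma 1 iii), taking $\delta$ small in terms of $\sqrt\varepsilon-3^{-1/2}$. □

## 5. Conclusions

Under Gaussian design and at any fixed mean-square error, DC fitting approximates every 1-Lipschitz function with a subexponential number of affine pieces. Convex fitting needs exponentially many at a small constant error, even on convex targets. The subtracted maximum is thus useful for more than modelling nonconvexity.

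Several questions remain open. The exponent $\beta_k$ in Theorem 1 is very small and certainly not optimal, since Theorem 3 already improves it to $1/2$ when $1/3<\varepsilon<1/2$. We have not determined the exact exponent for $\varepsilon\le1/3$. For $f_p$ without a slope restriction, we only locate the optimal size between the orders $p^{1/2}$ and $p^{2/3}$. Other designs are not covered, and we do not know whether the algorithms of [1] can find fits of the sizes obtained here.

## Appendix A. Polyhedral approximation of convex bodies

De, Nadimpalli and Servedio [6, Section 2.3] ask for the worst-case number of halfspaces needed to approximate a convex set to constant error in Gaussian measure. Their lower bound is $\exp(c\sqrt p)$, and the upper bound of [19] is $\exp(C_\varepsilon p)$. The next theorem shows that the upper bound has the right order in the exponent for all small constant errors.

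**Theorem 4.** *There are absolute constants $c,\varepsilon_1>0$ such that the following holds for all sufficiently large $p$. Let $\mathcal D=\{x\in\Omega:\ q(x)\le0\}$, which is a convex body. If $\Pi$ is an intersection of $K$ halfspaces and $\gamma(\Pi\triangle\mathcal D)\le\varepsilon_1$, then $K\ge e^{cp}$.*

*Proof.* *Step 1: $\mathcal D$ is correlated with $P$.* Since $P$ is odd and $Q$ is even, pairing $x$ with $-x$ gives

$$-\int_{\mathcal D}P\,d\gamma=\frac12\int_\Omega|P|\,\mathbb 1_{\{|Q|\le3c_0|P|\}}\,d\gamma .$$

By (H4) and the Paley–Zygmund inequality, $\gamma(|P|\ge1/2)\ge c$. As $|x|/\sqrt p\to1$ in probability, the event $|P(\sqrt p\,x/|x|)|\ge1/4$ also has probability at least $c$. It is independent of the radial event $|Q|\le3c_0/8$, whose probability is at least $c$ by the central limit theorem. On the intersection of these two events, $|P|\ge1/8$ and $x\in\Omega$. Hence $|\int_{\mathcal D}P\,d\gamma|\ge c$. For small $\varepsilon_1$, the Cauchy–Schwarz inequality then gives an absolute constant $c_1>0$ with

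$$\Big|\int_\Pi P\,d\gamma\Big|\ge c_1. \tag{A.1}$$

*Step 2: $\Pi$ contains the unit ball.* For a unit vector $\mathbf n$, the measure of $\{1\le\langle\mathbf n,x\rangle\le2,\ Q\le-1/2\}$ does not depend on $\mathbf n$. It tends to $\mathbb P(1\le Z\le2)\,\mathbb P(Z\le-1/\sqrt2)>0.03$, where $Z$ is standard normal. Also $\gamma(3c_0P>1/2)\le36c_0^2<0.01$. Thus

$$\gamma(\mathcal D\cap\{\langle\mathbf n,x\rangle\ge1\})>0.02 .$$

If $\varepsilon_1\le0.02$, we can therefore write $\Pi=\bigcap_{j\le K}\{\langle\mathbf n_j,x\rangle\le b_j\}$ with $|\mathbf n_j|=1$ and $b_j\ge1$.

*Step 3: a piecewise-linear substitute for the indicator.* For $0<\eta\le1$, define

$$g=\sqrt p\,\Big(\max_j\frac{\langle\mathbf n_j,x\rangle}{b_j}-1\Big),\qquad\phi=\min(\max(g,0),\eta),\qquad\Pi'=\Big(1+\frac\eta{\sqrt p}\Big)\Pi .$$

Then $\phi=0$ on $\Pi$ and $\phi=\eta$ outside $\Pi'$. We have

$$\frac d{dt}\gamma(e^t\Pi)=\int_{e^t\Pi}(p-|x|^2)\,d\gamma\le\sqrt{2p},$$

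so $\gamma(\Pi'\setminus\Pi)\le\sqrt2\,\eta$. Hence $\|\phi/\eta-\mathbb 1_{\Pi^c}\|_2\le C\sqrt\eta$.

The kinks of $\phi$ lie in at most $N=(K+1)^2$ hyperplanes. The measure $\mu_-$ is carried by the facets $F_j$ of $\Pi'$, with density $\sqrt p/b_j$ on $F_j$. In particular, $\int\omega(x-m)\,d\mu_-\le K\sqrt p$ for every $m$.

For $m=0$ we use Nazarov's argument [9]. The hyperplane of $F_j$ is at distance $b'_j\le2b_j$ from the origin, and the sets $F_j+\mathbb R_+\mathbf n_j$ are disjoint up to null sets. Their measures satisfy

$$\gamma(F_j+\mathbb R_+\mathbf n_j)=\int_0^\infty e^{-b'_jt-t^2/2}\,dt\int_{F_j}\omega\ \ge\ \frac1{1+b'_j}\int_{F_j}\omega\ \ge\ \frac1{3b_j}\int_{F_j}\omega .$$

Summing over $j$ gives $\int\omega\,d\mu_-\le3\sqrt p$. Lemma 4 thus applies with $V=3\sqrt p$. Since $\int P\,d\gamma=0$, we obtain

$$\Big|\int_\Pi P\,d\gamma\Big|\le C\sqrt\eta+\frac C\eta\sqrt{\frac{\log(K+1)}p}.$$

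Choose the constant $\eta$ so that the first term is at most $c_1/2$. Comparison with (A.1) gives $\log K\ge cp$. □
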